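# Distribution- and Correlation-Free Versions of Arbitrary Tests, with Application to Signal Region Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Region-based association tests are usually designed for Gaussian summary statistics with known linkage disequilibrium (LD). Their calibration for non-Gaussian data with unknown LD has been justified one family of statistics at a time. In this paper, we treat all tests at once. Under a third-moment condition on linear combinations, we prove that every symmetric multilinear statistic of degree $D$ in $r$ independent vectors has the law of its Gaussian counterpart, up to a Kolmogorov error of order $D\log(eD)\,r^{-1/6}$. The dimension, the covariance and the coefficients are unrestricted, and the bound is optimal up to the logarithm. Earlier general bounds require $D=o(\log r)$. Consequently, every test for the Gaussian model has a sign-flip version that is asymptotically valid under any LD. Under the LD for which the test was designed, this version retains its power against signals whose strength grows at most like a small power of $r$. We also show that binary splitting with re-search strongly controls the family-wise error rate with any such statistics, and locates a region without knowing the LD whenever a Gaussian oracle can.

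## 1 Introduction

Whole-genome association studies search long sequences of correlated variants for regions associated with a disease. A region may contain one strong effect or many weak ones, with either sign, and different patterns call for different statistics. Common choices include maxima, quadratic scans (Li et al. 2022), higher criticism (Donoho and Jin 2004) and Bayes factors. These are best understood for a Gaussian vector with known covariance. In practice the data are discrete, the LD is unknown and may differ between cases and controls, and the variants far outnumber the individuals.

Several methods address this gap for particular statistics. The distribution and correlation-free (DCF) test of Xue and Yao (2020) calibrates the maximum through the central limit theorem of Chernozhukov et al. (2017). Wang and Xu (2022) calibrate the sum of squares of Chen and Qin (2010) under arbitrary covariances. He et al. (2021) study U-statistics for sums of powers under dependence conditions, and a recent preprint (arXiv:2612.46431) bootstraps such statistics of growing order. Cai and Hu (2026) approximate maxima of canonical U-statistics by Gaussian chaos. For localization, Zhang, Wang and Yao (2023) introduced the binary and re-search (BiRS) algorithm. They propose it as a framework for most high-dimensional tests and establish its guarantees with the DCF test.

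General invariance principles do not supply guarantees for the other tests. For polynomials of degree $D$, the Kolmogorov bounds of Mossel et al. (2010) and Huang et al. (2024) decay with an exponent of order $1/D$. They are informative only when $D$ is of smaller order than the logarithm of the sample size, and Huang et al. show that this is unavoidable in their generality. By contrast, the Hermite expansion of the likelihood ratio for one genome-wide significant variant among $p$ has its mass at degrees of order $\log p$.

In this paper, we remove this barrier for statistics that treat independent observations symmetrically and are affine in each. There are three main results. First, we prove a dimension-free Berry–Esseen theorem in which the degree enters almost linearly, with a lower bound that matches up to a logarithm. Secondly, we show that BiRS, with a modified critical value, strongly controls the family-wise error rate (FWER) with any such statistics. Thirdly, we show that this class loses no power, since it reproduces every Gaussian test and matches the oracle that knows the LD.

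The proof measures the value of a polynomial against its own derivatives, rather than against its variance. This idea comes from work on pseudorandom generators and threshold functions (Kane 2011, 2014; O'Donnell et al. 2020; Kelley and Meka 2021). The generators in that work match a number of Gaussian moments that grows with the degree, whereas our data match only two. We compensate by representing observations as commuting operators that are uniformly close to the identity in a weighted norm. The optimal rate then follows from a recursive form of Lindeberg's method, in the spirit of Bolthausen (1982).

Section 2 describes the method, Section 3 states the guarantees, and Section 4 discusses limitations. All proofs are in the Supplementary Material below.

## 2 Proposed Method

### 2.1 Diagonal-free two-sample statistics

Let $X_1,\dots,X_n,Y_1,\dots,Y_m\in\mathbb R^p$ be independent, with $\mathbb EX_i=\mu^X$ and $\mathbb EY_i=\mu^Y$. They need not be identically distributed. Put $\delta=\mu^X-\mu^Y$, and call $j$ a signal point if $\delta_j\ne0$.

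Divide each sample into $r$ equal blocks, discarding fewer than $r$ individuals if necessary. With $\bar X_b,\bar Y_b$ denoting the block means, set
$$W_b=(\bar X_b-\bar Y_b)/r,\qquad b=1,\dots,r.$$
These vectors are independent, have mean $\delta/r$, and sum to $\bar X-\bar Y$.

Write $\partial_x$ for the derivative in direction $x$. For a polynomial $f$ on $\mathbb R^p$, define
$$U_f=\Big[\prod_{b=1}^r(1+\partial_{W_b})f\Big](0)=\sum_{k\ge0}\ \sum_{b_1<\dots<b_k}\nabla^kf(0)[W_{b_1},\dots,W_{b_k}].\tag{1}$$
This is $f(\bar X-\bar Y)$ with every term that uses a block twice deleted. Every symmetric function of the blocks that is affine in each block has this form. Its Gaussian counterpart is $f_\Sigma(Z)$, where $Z\sim N(\delta,\Sigma)$ and
$$f_\Sigma=e^{-\Delta_\Sigma/2}f,\qquad \Delta_\Sigma=\sum_{j,k}\Sigma_{jk}\partial_j\partial_k .$$
The map $f\mapsto f_\Sigma$ is a bijection on polynomials of degree at most $D$.

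For example, $f(z)=z^TAz$ gives $U_f=\sum_{b\ne b'}W_b^TAW_{b'}$ and $f_\Sigma(z)=z^TAz-\operatorname{tr}(A\Sigma)$. For a prior $\pi$ on effect vectors $\theta$, take
$$f^\pi(z)=\int\sum_{k=0}^D\frac{(\theta^Tz)^k}{k!}\,d\pi(\theta),\qquad U_{f^\pi}=\int\sum_{k=0}^Ds_k(\theta^TW_1,\dots,\theta^TW_r)\,d\pi(\theta),\tag{2}$$
where $s_k$ is the $k$th elementary symmetric polynomial. Then $f^\pi_\Sigma$ is the degree-$D$ Hermite truncation of the Bayes factor for $\delta=\Sigma\theta$. This is the usual model for the marginal differences caused by effects $\theta$. The statistic $U_{f^\pi}$ does not involve $\Sigma$.

Let $e_1,\dots,e_r$ be independent uniform signs, and let $U_f^e$ be (1) computed from $e_bW_b$. Write $\mathbb P_e$ for probability given the data. The *sign-flip test* rejects $\delta=0$ when $U_f$ exceeds the $(1-\alpha)$ quantile of $U_f^e$ under $\mathbb P_e$. The *jittered* test uses $U_f-V$ instead, where $V$ is an independent uniform variable on $[0,1]$ that is redrawn with the signs.

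### 2.2 Binary splitting and re-search

Let $\mathcal T$ be the tree of segments obtained by repeatedly halving $\{1,\dots,p\}$ down to a chosen length. It has $H\le\lceil\log_2p\rceil+1$ levels. Give each segment $I$ a polynomial $f_I$ depending only on the coordinates in $I$, and write $U_I=U_{f_I}$. For $\mathcal C\subset\mathcal T$, define
$$c(\mathcal C)=\inf\Big\{t:\mathbb P_e\Big(\max_{I\in\mathcal C}U_I^e\le t\Big)\ge1-\alpha\Big\}.$$

**Algorithm 1.** Start with the rejection set $\mathcal R=\emptyset$.

1. Compute the dynamic critical value $c=c(\mathcal T\setminus\mathcal R)$.
2. *Binary splitting.* Working down from the root, add $I$ to $\mathcal R$ if $U_I>c$ and either $I$ is the root or its parent is in $\mathcal R$.
3. *Re-search.* If $\mathcal R$ has grown and $\mathcal R\ne\mathcal T$, return to step 1.
4. *Rearrangement.* Report the rejected segments with no rejected child, merging adjacent ones.

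The original BiRS computes its critical values over the segments that survive each split. We use all segments not yet rejected, combining the step-down method of Romano and Wolf (2005) with the hierarchical ordering of Meinshausen (2008). As in Zhang, Wang and Yao (2023), we analyze exact conditional quantiles.

### 2.3 Computation

For sums of squares, one evaluation of all the $U_I$ costs $O(rp)$. For a prior with $N$ atoms, the numbers $\theta^TW_b$ are computed once. Each evaluation of (2), together with its restrictions to all segments, then costs $O(NrD+|\mathcal T|)$. No covariance matrix is estimated, stored or inverted.

## 3 Theoretical Guarantees

Throughout, $C$ and $c$ denote positive absolute constants, and polynomials have degree at most $D\ge1$. For a positive semidefinite $\Sigma$, put
$$\|u\|_\Sigma^2=u^T\Sigma u,\qquad \|\delta\|_*=\sup\{u^T\delta:\|u\|_\Sigma\le1\}.$$
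Thus $\|\Sigma\theta\|_*=\|\theta\|_\Sigma$. We write $\mathbb Q_\delta$ for probability and expectation under $Z\sim N(\delta,\Sigma)$.

**Assumption 1.** The vectors $W_1,\dots,W_r$ are independent, and there is $K\ge1$ such that, for all $b$ and $u$:

- (a) $\mathbb EW_b=\delta/r$ and $\|\delta\|_*\le r^{1/4}$;
- (b) $\big(\mathbb E|u^T(W_b-\delta/r)|^3\big)^{1/3}\le Kr^{-1/2}\|u\|_\Sigma$;
- (c) $\big|\sum_b\operatorname{Var}(u^TW_b)-\|u\|_\Sigma^2\big|\le Kr^{-1/2}\|u\|_\Sigma^2$.

Under the null hypothesis, with $\Sigma=\operatorname{Cov}(\bar X-\bar Y)$, only (b) is a restriction. Condition (c) allows the covariance to vary slightly with the alternative.

To check (b), let $\bar\Sigma^X$ be the average covariance of the $X_i$. Suppose that $\|u^T(X_i-\mu^X)\|_{L^3}\le\kappa\|u\|_{\bar\Sigma^X}$ for all $i$ and $u$, and likewise for $Y$. The Marcinkiewicz–Zygmund inequality then gives (b) with $K=C\kappa$. This covers i.i.d. samples from any linear transformation of independent standardized factors with bounded third moments.

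All our errors are expressed through
$$\varepsilon_M=\frac{M^2K\,D\log(eD)}{r^{1/6}}.$$

### 3.1 Gaussian approximation

**Theorem 1.** *Under Assumption 1, for all polynomials $f_1,\dots,f_M$ and all $\mathcal S\subset\{-1,0,1\}^M$,*
$$\Big|\mathbb P\big\{(\operatorname{sgn}U_{f_i})_{i\le M}\in\mathcal S\big\}-\mathbb Q_\delta\big\{(\operatorname{sgn}f_{i,\Sigma}(Z))_{i\le M}\in\mathcal S\big\}\Big|\le C\varepsilon_M .$$
*In particular, for every polynomial $f$,*
$$\sup_t\big|\mathbb P(U_f\le t)-\mathbb Q_\delta(f_\Sigma(Z)\le t)\big|\le CKD\log(eD)\,r^{-1/6}.$$

There is no condition on $p$, on the spectrum of $\Sigma$, or on the degeneracy of the statistic. The next result shows that both the rate and the range of degrees are optimal, apart from the factor $\log(eD)$.

**Theorem 2.** *For all sufficiently large $r$ and all $D\ge2$, there are i.i.d. real variables $W_b$ satisfying Assumption 1 with $\delta=0$, $\Sigma=1$ and $K=2$, and a polynomial $f$, such that*
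$$f_\Sigma\ge0\ \text{ everywhere},\qquad \mathbb P(U_f<0)\ge c\min(1,Dr^{-1/6}).$$

### 3.2 Size analysis

Call a segment *null* if it contains no signal point. It is *maximal null* if, in addition, it has no null ancestor.

**Theorem 3.** *Suppose that the subvectors of the $W_b$ on the null coordinates satisfy Assumption 1, and that there are $M$ maximal null segments. For every choice of the polynomials $f_I$, Algorithm 1 satisfies*
$$\mathbb P(\text{some null segment is rejected})\le\alpha+C\varepsilon_M^{1/3}.$$
*If $\delta=0$, every sign-flip test, jittered or not, has size at most $\alpha+C\varepsilon_1^{1/3}$.*

If the signal points form $\ell\ge1$ intervals, then $M\le2\ell H$, because the parent of a maximal null segment contains an endpoint of one of these intervals. Binary splitting therefore reduces the analysis of the whole tree to $O(\ell\log p)$ statistics.

### 3.3 Detection accuracy

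We first show that any test can be brought into this class.

**Theorem 4.** *Fix a working covariance $\Sigma$, $R\ge1$, $0<\eta<\alpha/2$ and $D\ge R^3/\eta^2$. Let $\varphi:\mathbb R^p\to[0,1]$ be any measurable test with $\mathbb Q_0\varphi\le\alpha$. There is a polynomial $f$ whose jittered sign-flip test has the following properties.*

*(a) Its size is at most $\alpha+C\varepsilon_1^{1/3}$ under every null law satisfying Assumption 1, with any covariance.*

*(b) Under every law satisfying Assumption 1 with the working covariance and $\|\delta\|_*\le R$, its power is at least*
$$\mathbb Q_\delta\varphi-C(\eta/\alpha+\varepsilon_1/\eta^2).$$

For fixed $\alpha$ and $K$, the errors vanish if $R^3\log(eR)=o(r^{1/6})$, on taking $D=\lceil R^3/\eta^2\rceil$ and letting $\eta\to0$ slowly. A causal variant at genome-wide significance has $R^2$ of order $\log p$. Hence $p$ may be exponential in a power of $r$.

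For the statistics (2), no working covariance is needed.

**Theorem 5.** *Let $R\ge1$ and $D\ge16R^2$, and let $\pi$ be a prior on $\{0<\|\theta\|_\Sigma\le R\}$. For each $\theta$, let $\mathbb P_\theta$ be a law satisfying Assumption 1 with $\delta=\Sigma\theta$ and with common $\Sigma$ and $K$.*

*(a) The sign-flip test based on $f^\pi$ satisfies*
$$\int\mathbb P_\theta(\text{reject})\,d\pi\ \ge\ \sup_{\varphi:\,\mathbb Q_0\varphi\le\alpha}\int\mathbb Q_{\Sigma\theta}\varphi\,d\pi-C\big(\varepsilon_1^{1/3}/\alpha+2^{-D}\big).$$

*(b) Assign to each $\theta$ a segment $J(\theta)\in\mathcal T$ containing its support. Define $f_I$ by restricting the integral in (2) to $J(\theta)\subset I$. Suppose that some rule $\hat J(Z)\in\mathcal T\cup\{\emptyset\}$, which may use $\Sigma$, satisfies*
$$\mathbb Q_0(\hat J\ne\emptyset)\le\gamma,\qquad\int\mathbb Q_{\Sigma\theta}\{\hat J\ne J(\theta)\}\,d\pi\le\gamma$$
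*for some $0<\gamma\le1$. Then Algorithm 1 satisfies*
$$\int\mathbb P_\theta\{J(\theta)\notin\mathcal R\}\,d\pi\le C\big(\sqrt{\gamma/\alpha}+\varepsilon_H+2^{-D}\big).$$
*Part (b) remains true if $\delta$ agrees with $\Sigma\theta$ only on $J(\theta)$, provided that $\|\delta\|_*\le R$.*

The prior may describe any sparsity, signs and effect sizes within a region. The last sentence of the theorem permits other signal regions to be present. Since the statistics do not involve $\Sigma$, one procedure has these guarantees simultaneously for all LD matrices satisfying the bound on $\|\theta\|_\Sigma$.

## 4 Discussion

In this work, we show that distribution- and correlation-free calibration is not special to maxima or sums of squares. Once repeated blocks are deleted, a third-moment condition on linear statistics gives Gaussian behavior for all statistics of degree up to nearly $r^{1/6}$. This range is large enough to reproduce arbitrary tests at genome-wide signal strengths.

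Some limitations remain. Firstly, Assumption 1(b) concerns all linear combinations. It is not implied by the coordinatewise conditions of the DCF test, and our bounds are uninformative for variants with bounded minor allele count. Secondly, the polynomial in Theorem 4 need not be efficiently computable. Thirdly, the bounds are worst-case and decay slowly, so they do not establish accuracy at present biobank sizes. We do not know whether $\log(eD)$ can be removed from Theorem 1, and we do not claim that the dependence on $M$ or the exponent in Theorem 3 is optimal.

## Supplementary Material

### S1 Technical lemmas

Write $\Sigma=LL^T$, where $L$ has full column rank $q$. By Assumption 1, $\delta$ and, almost surely, every $W_b$ lie in the range of $L$. Replacing $f$ by $f\circ L$, we assume in Sections S1 and S2 that $\Sigma=I_q$. The symbol $|\cdot|$ denotes the Euclidean norm of a vector or tensor.

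For $t>0$, equip the polynomials of degree at most $D$ with the Hilbert norm
$$\|g\|_t^2=\sum_{k=0}^Dt^{-2k}|\nabla^kg(0)|^2.$$
For every orthonormal basis $(v_j)$ of $\mathbb R^q$,
$$|g(0)|\le\|g\|_t,\qquad\sum_j\|\partial_{v_j}g\|_t^2\le t^2\|g\|_t^2.\tag{S1}$$
Also, $\|g-g(0)\|_{at}\le\|g-g(0)\|_t/a$ for $a\ge1$. For $g\ne0$, define
$$\lambda(g)=\inf\{t>0:\|g-g(0)\|_t\le|g(0)|\}\in[0,\infty].$$

**Lemma S1.** *If $\lambda(g)\le t$ and $\|h-g\|_t\le\|g\|_t/4$, then $\operatorname{sgn}h(0)=\operatorname{sgn}g(0)\ne0$ and $\lambda(h)\le3t$.*

*Proof.* We have $\|g\|_t\le\sqrt2|g(0)|$, so $\|h-g\|_t\le|g(0)|/2$. Thus the sign is preserved, $|h(0)|\ge|g(0)|/2$, and $\|h-h(0)\|_t\le3|g(0)|/2\le3|h(0)|$. ∎

The next lemma is a variant, with better dependence on $D$, of Kane's relative anti-concentration inequality and Lemma 1.6 of Kelley and Meka (2021). Its first step is the classical proof of Kolmogorov's inequality for conjugate functions.

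**Lemma S2.** *For $g\ne0$ and $Z\sim N(\delta,I)$,*
$$\mathbb P\{\lambda(g(Z+\cdot))>t\}\le CD\log(eD)/t.$$

*Proof.* *Step 1.* Let $u\not\equiv0$ be a real trigonometric polynomial of degree at most $D$. Factoring it and reflecting zeros in the unit circle gives
$$|u(\omega)|=a\prod_{j=1}^k|e^{i\omega}-z_j|,\qquad k\le2D,\quad|z_j|\ge1.$$
Put $F(z)=\frac12\sum_j(z_j+z)/(z_j-z)$. Then $\operatorname{Re}F\ge0$ in the unit disc, $F(0)\le D$, and $u'/u=\operatorname{Im}F(e^{i\omega})$.

For $y>0$, the bounded analytic function $F/(F+y)$ has nonnegative real part, and this real part is at least $1/2$ where $|F|\ge y$. By the mean value property, the fraction of $\omega\in[0,2\pi]$ with $|u'|>y|u|$ is at most $2D/y$.

*Step 2.* Let $P$ be a vector-valued polynomial of degree at most $D$. Take independent standard normal vectors $\xi,Z'$, independent of $Z$, and set
$$u(\omega)=\xi^TP\big(\delta+(Z-\delta)\cos\omega+Z'\sin\omega\big).$$
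The law of $(u(\omega),u'(\omega))$ does not depend on $\omega$. Step 1 therefore gives $\mathbb P\{|u'(0)|>y|u(0)|/12\}\le24D/y$.

Given $Z$, the variable $u'(0)=\xi^T\nabla P(Z)Z'$ has second moment $|\nabla P(Z)|^2$ and fourth moment at most $9|\nabla P(Z)|^4$. By the Paley–Zygmund and Chebyshev inequalities, the events $|u'(0)|\ge|\nabla P(Z)|/2$ and $|u(0)|\le6|P(Z)|$ hold together with conditional probability at least $1/16-1/36$. Hence
$$\mathbb P\{|\nabla P(Z)|>y|P(Z)|\}\le CD/y.\tag{S2}$$

*Step 3.* Let $d=\deg g$ and $N_k=|\nabla^kg(Z)|$, which is almost surely positive for $k\le d$. For $0\le j<d$, put $x_j=\log^+\{2eN_{j+1}/(tN_j)\}$. Integrating (S2) with $P=\nabla^jg$ gives $\mathbb Ex_j\le CD/t$.

If $\lambda(g(Z+\cdot))>t$, then $N_k>(t/2)^kN_0$ for some $1\le k\le d$. This implies $\sum_{j<k}x_j>k$, and so $\sum_{j<d}x_j/(j+1)>1$. Markov's inequality completes the proof. ∎

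We now construct the Gaussian blocks. Put $\beta=Kr^{-1/2}$ and suppose that $\beta\le1/2$. Let
$$w=\delta/r,\qquad\Gamma_b=\operatorname{Cov}(W_b),\qquad\Gamma=\sum_b\Gamma_b,\qquad S_b=\Gamma^{-1/2}\Gamma_b\Gamma^{-1/2}.$$
Assumption 1 gives $\|\Gamma-I\|_{\rm op}\le\beta$ and $\|\Gamma_b\|_{\rm op}\le\beta^2$. It follows that
$$\sum_bS_b=I,\qquad\|S_b\|_{\rm op}\le2\beta^2,\qquad\|S_b-\Gamma_b\|_{\rm op}\le3\beta^3,\qquad|w|^2\le\beta^3.\tag{S3}$$
Take independent $G_b\sim N(w,S_b)$, independent of the data, and define
$$A_b=1+\partial_{W_b},\qquad B_b=\exp(\partial_{G_b}-\Delta_{S_b}/2).$$
These operators commute. They preserve the top-degree part of a polynomial, so they map nonzero polynomials to nonzero polynomials. For a random polynomial $h$, write $\|h\|_{t,3}=(\mathbb E\|h\|_t^3)^{1/3}$.

**Lemma S3.** *If $t\beta\le1$ and $\|g\|_t=1$, then $B_bg=g+\partial_{G_b}g+\rho$, and*
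$$\|\partial_{W_b}g\|_{t,3}+\|\partial_{G_b}g\|_{t,3}\le Ct\beta,\qquad\|\rho\|_{t,3}\le Ct^2\beta^2,\qquad\|\mathbb E\rho\|_t\le Ct^2\beta^3.$$

*Proof.* If $h$ has coordinates $h_j$ in an orthonormal basis, Minkowski's inequality gives
$$\|h\|_{t,3}^2\le\sum_j\|h_j\|_{L^3}^2.\tag{S4}$$
By (S1), the map $x\mapsto\partial_xg$ has Hilbert–Schmidt norm at most $t$. Every unit linear functional of $W_b$ or $G_b$ has $L^3$ norm at most $C\beta$. Thus (S4) gives the first bound.

In coordinates where $S_b=\operatorname{diag}(\tau_j^2)$, write $G_b-w=(\tau_j\xi_j)_j$ with $\xi$ standard normal. The Hermite generating function gives
$$B_bg=e^{\partial_w}\sum_{l\ge0}g^{[l]},\qquad g^{[l]}=\sum_{|\nu|=l}\frac{\tau^\nu\mathrm{He}_\nu(\xi)}{\nu!}\,\partial^\nu g,$$
where $\nu$ runs over multi-indices of total degree $l$. Orthogonality and $l$ applications of (S1) yield
$$\mathbb E\|g^{[l]}\|_t^2=\sum_{|\nu|=l}\frac{\tau^{2\nu}}{\nu!}\|\partial^\nu g\|_t^2\le\frac{(2t^2\beta^2)^l}{l!}.$$
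By Gaussian hypercontractivity, the $L^3$ norm on the $l$th chaos is at most $2^{l/2}$ times the $L^2$ norm. With (S4), this gives $\|g^{[l]}\|_{t,3}\le(2t\beta)^l/\sqrt{l!}$. Finally,
$$\rho=(e^{\partial_w}-1-\partial_w)g+(e^{\partial_w}-1)g^{[1]}+e^{\partial_w}\sum_{l\ge2}g^{[l]}.$$
The operator $\partial_w$ has norm at most $t\beta^{3/2}\le1$, and the last two terms have mean zero. The bounds on $\rho$ follow. ∎

Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1/\sqrt2,\infty)$. For a tuple $\mathbf g=(g_1,\dots,g_M)$ of nonzero polynomials and $\mathcal S\subset\{-1,1\}^M$, put
$$\lambda(\mathbf g)=\max_i\lambda(g_i),\qquad\Phi_t(\mathbf g)=\sum_{\sigma\in\mathcal S}\prod_{i=1}^M\psi\Big(\frac{\sigma_ig_i(0)}{\|g_i\|_t}\Big).$$
Near any point, at most one summand is nonzero. Moreover,
$$1\{\operatorname{sgn}\mathbf g(0)\in\mathcal S,\ \lambda(\mathbf g)\le t\}\le\Phi_t(\mathbf g)\le1\{\operatorname{sgn}\mathbf g(0)\in\mathcal S,\ \lambda(\mathbf g)\le2t\}.\tag{S5}$$

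**Lemma S4.** *If $t\ge1$ and $Mt\beta\le1$, then for every fixed $\mathbf g$,*
$$|\mathbb E\Phi_t(A_b\mathbf g)-\mathbb E\Phi_t(B_b\mathbf g)|\le CM^3\beta^3\min\{\lambda(\mathbf g),t\}^3.$$

*Proof.* Write $\lambda=\lambda(\mathbf g)$. If $\lambda=0$, all the $g_i$ are constants and both operators fix them.

Suppose that $0<\lambda\le t/3$. By Lemma S1 and (S5), $\Phi_t(A_b\mathbf g)=\Phi_t(\mathbf g)$ unless $\|A_bg_i-g_i\|_\lambda>\|g_i\|_\lambda/4$ for some $i$. By Lemma S3 at scale $\lambda$ and Markov's inequality, this has probability at most $CM\lambda^3\beta^3$. The same argument applies to $B_b$.

For $\lambda>t/3$, it suffices to bound the difference by $Ca^3$, where $a=Mt\beta$. Rescale each $g_i$ so that $\|g_i\|_t=1$, and write $|\mathbf d|=\sum_i\|d_i\|_t$ for a perturbation $\mathbf d$. The first three derivatives of $g\mapsto g(0)/\|g\|_t$ are bounded by absolute constants on $\|g\|_t\ge1/2$. By the product rule, the same holds for $\Phi_t$, in the norm $|\cdot|$, within distance $1/2$ of $\mathbf g$. Writing $\Phi',\Phi''$ for the derivatives at $\mathbf g$, we obtain
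$$\big|\Phi_t(\mathbf g+\mathbf d)-\Phi_t(\mathbf g)-\Phi'[\mathbf d]-\tfrac12\Phi''[\mathbf d,\mathbf d]\big|\le C|\mathbf d|^3.$$
This also holds for $|\mathbf d|>1/2$, since $0\le\Phi_t\le1$.

Apply this bound with $\mathbf d=\partial_{W_b}\mathbf g$ and with $\mathbf d=\partial_{G_b}\mathbf g+\boldsymbol\rho$, and take expectations. By Lemma S3 and $t\ge1$, the remainders and all terms involving $\boldsymbol\rho$ are $O(a^3)$. The other linear terms agree, because $\mathbb EW_b=\mathbb EG_b$. For the quadratic terms, let $(v_j)$ be an orthonormal eigenbasis of $\Gamma_b-S_b$. By (S3) and (S1), their difference is at most
$$C\beta^3\sum_j|\partial_{v_j}\mathbf g|^2\le C\beta^3M\sum_{i,j}\|\partial_{v_j}g_i\|_t^2\le C\beta^3M^2t^2\le Ca^3.\qquad∎$$

### S2 Proof of Theorem 1

Discard any $f_i$ that vanishes identically, since both of its signs are zero. Let $\Lambda=c_0r^{1/6}/(MK)$, where $c_0\le1/2$ is a small absolute constant chosen below. The theorem is trivial if $\Lambda<1$, so assume $\Lambda\ge1$. Then $\beta\le1/2$ and $r(M\beta\Lambda)^3=c_0^3$.

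With $\mathbf f=(f_1,\dots,f_M)$, define
$$\mathbf h_b=A_1\cdots A_bB_{b+1}\cdots B_r\mathbf f,\qquad\mathbf g_b=A_1\cdots A_{b-1}B_{b+1}\cdots B_r\mathbf f.$$
By commutativity, $\mathbf h_b=A_b\mathbf g_b$ and $\mathbf h_{b-1}=B_b\mathbf g_b$, and $\mathbf g_b$ is independent of $(W_b,G_b)$. At the two ends,
$$\mathbf h_r(0)=(U_{f_i})_i,\qquad\mathbf h_0=(f_{i,\Sigma}(Z+\cdot))_i,\qquad Z=\sum_bG_b\sim N(\delta,I).$$
Put $D'=D\log(eD)$. Lemma S2 gives
$$\mathbb P\{\lambda(\mathbf h_0)>t\}\le CMD'/t.\tag{S6}$$

We show that the $\mathbf g_b$ satisfy the same bound for $t\le\Lambda$. Let
$$Q=\max_b\sup_{0<t\le\Lambda}t\,\mathbb P\{\lambda(\mathbf g_b)>t\}\le\Lambda.$$
Integrating the tail gives $\mathbb E\min\{\lambda(\mathbf g_b),t\}^3\le2Qt^2$ for $t\le\Lambda$. Lemma S4 and telescoping then give, for every $b$, every $\mathcal S\subset\{-1,1\}^M$ and $1\le t\le\Lambda$,
$$|\mathbb E\Phi_t(\mathbf h_b)-\mathbb E\Phi_t(\mathbf h_0)|\le CrM^3\beta^3Qt^2\le Cc_0^3Q/t.\tag{S7}$$
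Taking $\mathcal S=\{-1,1\}^M$ and using (S5) and (S6), we get
$$\mathbb P\{\lambda(\mathbf h_b)>2t\}\le C(MD'+c_0^3Q)/t.\tag{S8}$$

Next we pass from $\mathbf h_b$ to $\mathbf g_b$. By Lemma S3, the event
$$\|h_{b,i}-g_{b,i}\|_{2t}\le\|g_{b,i}\|_{2t}/5\quad\text{for all }i$$
has probability at least $1-CM(t\beta)^3\ge1/2$ given $\mathbf g_b$, if $c_0$ is small. On this event, $\|g_{b,i}-h_{b,i}\|_{2t}\le\|h_{b,i}\|_{2t}/4$. By Lemma S1, $\lambda(\mathbf h_b)\le2t$ then implies $\lambda(\mathbf g_b)\le6t$. Hence
$$\mathbb P\{\lambda(\mathbf g_b)>6t\}\le2\,\mathbb P\{\lambda(\mathbf h_b)>2t\}.$$
Combining this with (S8), and bounding probabilities by one at scales below $6$, gives
$$Q\le6+C(MD'+c_0^3Q),$$
where $C$ does not depend on $c_0$. Fix $c_0$ so that also $Cc_0^3\le1/2$. Since $Q$ is finite, we conclude that $Q\le CMD'$.

Finally, (S5)–(S7) with $t=\Lambda$ and $b=r$ give
$$\mathbb P\{\operatorname{sgn}\mathbf h_r(0)\in\mathcal S\}\ge\mathbb P\{\operatorname{sgn}\mathbf h_0(0)\in\mathcal S\}-CMD'/\Lambda.$$
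The entries of $\mathbf h_0(0)$ are almost surely nonzero, so this extends to every $\mathcal S\subset\{-1,0,1\}^M$. Applying it to the complement gives the reverse bound. Since $MD'/\Lambda=\varepsilon_M/c_0$, the first assertion follows. The second is the case $M=1$, $f_1=f-t$. ∎

### S3 Proof of Theorem 2

Put $x=r^{-1/6}$ and $a^2=(1-x^2/2)/(r-1/2)$. Let $W_b$ be symmetric, with $|W_b|=x$ with probability $1/(2r)$ and $|W_b|=a$ otherwise. Then $a\le r^{-1/2}$, $\mathbb EW_b^2=1/r$ and $\mathbb E|W_b|^3\le2r^{-3/2}$, so Assumption 1 holds.

By reducing $D$, we may assume that $D\equiv2\pmod4$ and that $Dx\le c_1$, a small constant. Let $T_D$ be the Chebyshev polynomial, and set
$$g=1+T_D=2T_{D/2}^2,\qquad f=e^{\partial^2/2}g.$$
Then $f_\Sigma=g\ge0$.

We need two facts about $g$. First, it has at least $cD$ zeros in $[-1/4,1/4]$, including $0$, and they are at least $c/D$ apart. At each such zero $z_0$, we have $g'(z_0)=0$, and the Chebyshev equation gives $g''(z_0)\ge D^2$. Secondly,
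$$|g^{(k)}(z)|\le(CD)^k\qquad\text{for real }|z|\le1/2\text{ and }k\ge1.\tag{S9}$$
Indeed, $|T_D(\zeta)|=|\cos(D\arccos\zeta)|\le e^{CD|\operatorname{Im}\zeta|}$ for $|\zeta|\le3/4$. For $k\le D$, Cauchy's estimate on a circle of radius $k/(4D)$ gives (S9), and higher derivatives vanish.

Let $\mathcal E$ be the event that exactly one $|W_b|$ equals $x$. It has probability at least $1/4$. Put $S=\sum_bW_b$ and $v=\sum_bW_b^2-1$. On $\mathcal E$ and for large $r$,
$$x^2/3\le v\le x^2/2,\qquad\sum_b|W_b|^3\le2x^3.$$
Consider the entire function
$$\Theta(\zeta)=e^{\zeta^2/2}\prod_b(1+W_b\zeta)e^{-W_b\zeta}=1-\frac v2\zeta^2+\sum_{k\ge3}\vartheta_k\zeta^k.$$
Expanding the logarithms shows that, on $\mathcal E$, $|\Theta|\le C$ on the circle $|\zeta|=1/(2x)$. Thus $|\vartheta_k|\le C(2x)^k$. By (1), $U_f=[\Theta(\partial)g](S)$. On $\mathcal E\cap\{|S|\le1/2\}$, (S9) therefore gives
$$U_f=g(S)-\tfrac12vg''(S)+O(D^3x^3).$$
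If $S$ is within $c_2x$ of one of the zeros above, it follows that
$$U_f\le D^2x^2(Cc_2^2-1/6+Cc_1),$$
which is negative for small $c_1$ and $c_2$.

Given $\mathcal E$, the variable $S$ equals $\pm x$ plus $a$ times a sum of $r-1$ independent signs. Since $a/x\to0$, the de Moivre–Laplace local limit theorem shows that each of these disjoint neighborhoods has conditional probability at least $cx$. Summing over the zeros gives $\mathbb P(U_f<0)\ge cDx$. ∎

### S4 Proof of Theorem 3

We use the two-copy argument of Hoeffding (1952).

**Lemma S5.** *In the setting of Theorem 1, let*
$$\hat P=\mathbb P_e\{(\operatorname{sgn}U^e_{f_i})_i\in\mathcal S\},\qquad P=\mathbb Q_0\{(\operatorname{sgn}f_{i,\Sigma}(Z))_i\in\mathcal S\}.$$
*Then $\mathbb E(\hat P-P)^2\le C\varepsilon_M$.*

*Proof.* Let $e'$ be an independent copy of $e$. The vectors $(e_bW_b,e_b'W_b)$ are independent and centered, and their two halves are uncorrelated. Each half has total covariance $\sum_b\operatorname{Cov}(W_b)+\delta\delta^T/r$. They therefore satisfy Assumption 1 with mean zero, covariance $\Sigma\oplus\Sigma$ and constant $3K$. Theorem 1, with $M$ and with $2M$ polynomials, gives $\mathbb E\hat P=P+O(\varepsilon_M)$ and $\mathbb E\hat P^2=P^2+O(\varepsilon_M)$. ∎

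Let $\mathcal N$ be the set of maximal null segments. The first null segment rejected by Algorithm 1 belongs to $\mathcal N$, since any parent it has was rejected earlier. At that moment no member of $\mathcal N$ has been removed, so the critical value in use is at least $c(\mathcal N)$. A false rejection therefore implies $\max_{I\in\mathcal N}U_I>c(\mathcal N)$.

Let $\eta=\varepsilon_M^{1/3}$. We may assume that $\alpha+\eta<1$. Let $F$ be the distribution function of $\max_{I\in\mathcal N}f_{I,\Sigma}(Z)$ under $\mathbb Q_0$, and choose $t$ with $F(t-)\le1-\alpha-\eta\le F(t)$.

If $c(\mathcal N)<t$, then $\mathbb P_e(\max_{I\in\mathcal N}U_I^e<t)\ge F(t-)+\eta$. By Lemma S5, this has probability at most $C\varepsilon_M/\eta^2$. By Theorem 1,
$$\mathbb P\Big(\max_{I\in\mathcal N}U_I>t\Big)\le\alpha+\eta+C\varepsilon_M.$$
Adding the two bounds proves the first assertion.

The sign-flip test is the case of a single segment. For the jittered test, apply Theorem 1 and Lemma S5 to $f-t-v$ and average over $v\in[0,1]$, using Jensen's inequality for the lemma. Both bounds then hold for $U_f-V$, and the same argument applies. ∎

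### S5 Proof of Theorem 4

Part (a) is Theorem 3. For (b), work in coordinates where $\Sigma=I$. The resulting polynomial extends to $\mathbb R^p$ through a left inverse of $L$.

Let $\varrho=1-\eta/R$ and $h(z)=\mathbb E\varphi(\varrho z+\sqrt{1-\varrho^2}\,Z')$, with $Z'$ standard normal. Then $0\le h\le1$ and $\mathbb Q_0h\le\alpha$. For $|\delta|\le R$, the total variation bound for Gaussian shifts gives
$$\mathbb Q_\delta h=\mathbb Q_{\varrho\delta}\varphi\ge\mathbb Q_\delta\varphi-\eta.$$
Let $g$ be the degree-$D$ Hermite truncation of $h$, and choose $f$ with $f_\Sigma=g$. The $k$th Hermite component of $h$ is $\varrho^k$ times that of $\varphi$. By the Cauchy–Schwarz inequality, for $|\delta|\le R$,
$$\mathbb Q_\delta|h-g|\le e^{R^2/2}\varrho^D\le e^{-R^2(1/\eta-1/2)}\le\eta.$$

Put $t=2\eta/\alpha<1$. Since $(h-t)^+\le(1-t)h$, we have
$$\mathbb Q_0(g-V>t)\le(1-t)\alpha+\eta=\alpha-\eta.$$
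By the jittered form of Lemma S5, the critical value exceeds $t$ with probability at most $C\varepsilon_1/\eta^2$. On the other hand,
$$\mathbb Q_\delta(g-V>t)\ge\mathbb Q_\delta h-t-\eta\ge\mathbb Q_\delta\varphi-t-2\eta.$$
Theorem 1 transfers this bound to $\mathbb P(U_f-V>t)$ with error $C\varepsilon_1$, which proves (b). ∎

### S6 Proof of Theorem 5

Let $L_\theta(z)=\exp(\theta^Tz-\|\theta\|_\Sigma^2/2)$ be the density of $\mathbb Q_{\Sigma\theta}$ with respect to $\mathbb Q_0$. Let $L_\theta^D$ be its degree-$D$ Hermite truncation, so that $f^\pi_\Sigma=\int L_\theta^D\,d\pi$. Put $\Xi=\int|L_\theta-L_\theta^D|\,d\pi$. For $\|\delta\|_*\le R$, the Cauchy–Schwarz inequality, $k!\ge(k/e)^k$ and $D\ge16R^2$ give
$$\mathbb Q_\delta\Xi\le e^{R^2/2}\Big(\sum_{k>D}\frac{R^{2k}}{k!}\Big)^{1/2}\le2^{-D}.\tag{S10}$$

*Part (a).* Let $\eta=\varepsilon_1^{1/3}$. We may assume that $\eta<\alpha$. The second Hermite component of $f^\pi_\Sigma$ is nonzero, so $f^\pi_\Sigma(Z)$ has a continuous law. Choose $t$ such that $\chi=1\{f_\Sigma^\pi>t\}$ has $\mathbb Q_0\chi=\alpha-\eta$. By Lemma S5, the critical value exceeds $t$ with probability at most $C\eta$. Theorem 1 then gives
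$$\int\mathbb P_\theta(\text{reject})\,d\pi\ge\int\mathbb Q_{\Sigma\theta}\chi\,d\pi-C\eta.$$
It suffices to compare with tests $\varphi$ of size exactly $\alpha$. The test $\varphi'=(1-\eta/\alpha)\varphi$ has the same size as $\chi$, and $(\chi-\varphi')(f_\Sigma^\pi-t)\ge0$. Hence $\mathbb Q_0[(\chi-\varphi')f_\Sigma^\pi]\ge0$. By (S10),
$$\int\mathbb Q_{\Sigma\theta}(\chi-\varphi')\,d\pi\ge-2^{-D},$$
and (a) follows.

*Part (b).* We may assume that $\varepsilon_H\le1$, which implies $KR\le r^{1/6}$.

We first bound the critical value. For $\|\theta'\|_\Sigma\le R$, the variables $x_b=e_b\theta'^TW_b$ are independent and symmetric, with $\sum_b\mathbb Ex_b^2\le3R^2$ and $\sum_b\mathbb E|x_b|^3\le8$. By symmetry,
$$\mathbb E|1+x_b|=\mathbb E\max(1,|x_b|)\le1+\mathbb E|x_b|^3.$$
The variables $s_k(x)$ are orthogonal and sum to $\prod_b(1+x_b)$. Therefore
$$\mathbb E\Big|\sum_{k\le D}s_k(x)\Big|\le e^8+\Big(\sum_{k>D}\frac{(3R^2)^k}{k!}\Big)^{1/2}\le C.$$
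Integrating over $\theta'\sim\pi$ gives $\mathbb E\max_I|U_I^e|\le C$. Two applications of Markov's inequality yield
$$\mathbb P_\theta\{c(\mathcal T)>t\}\le C/(\alpha t),\qquad t>0.$$

For $J\in\mathcal T$, put $L^J=\int_{J(\theta')=J}L_{\theta'}\,d\pi(\theta')$. Every segment $I\supset J$ has $f_{I,\Sigma}\ge L^J-\Xi$. If $c(\mathcal T)\le t$ and $U_I>t$ for all of these at most $H$ segments, the first binary search rejects $J$. Theorem 1 and (S10) thus give, with $J=J(\theta)$,
$$\mathbb P_\theta(J\notin\mathcal R)\le\frac C{\alpha t}+C\varepsilon_H+2^{-D}+\mathbb Q_\delta(L^J\le t+1).$$
Since $L^J$ depends only on the coordinates in $J$, we may replace $\delta$ by $\Sigma\theta$ in the last term. A change of measure then gives
$$\int\mathbb Q_{\Sigma\theta}(L^{J(\theta)}\le t+1)\,d\pi\le\gamma+\sum_J\mathbb Q_0\big[L^J\,1\{L^J\le t+1,\ \hat J=J\}\big]\le(t+2)\gamma.$$
Taking $t=(\alpha\gamma)^{-1/2}$ completes the proof. ∎
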